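\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cid}{\textsc{cid}}
\newcommand{\mad}{\textsc{mad}}
\newcommand{\mal}{\textsc{mal}}

\title{Martingale posteriors for discrete data from arbitrary estimators\\ via Metropolis adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive Bayesian inference often replaces exchangeability by the weaker requirement that the data be conditionally identically distributed (\cid). We show that a Metropolis-type adjustment turns any estimator of a discrete distribution into an exactly \cid\ predictive rule. Suppose the data are iid from a distribution that has bounded density with respect to a reference and is not nearly a point mass. Then the predictive and the martingale posterior both match the Kullback--Leibler loss of the best recent estimate, with leading constant tending to one and an explicit additive term. On a finite space the density bound is automatic, the additive term is logarithmic in the number of points, and the computational overhead is polynomial. Credible intervals for a prespecified margin with $o(\sqrt n)$ cells are asymptotically calibrated. We apply the construction to two-class latent class models for a fixed number $d\ge3$ of variables with $m$ levels each. It gives a polynomial-time rule whose average logarithmic risk vanishes with $m^c$ observations, for every $c>1$. Metropolis-adjusted Dirichlet sequences with a data-independent kernel need $c\ge d$. Under the noisy \textsc{xor} conjecture, every prior whose predictive can be sampled in polynomial time on all data sets needs $c\ge d/2$.
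\end{abstract}

\section{Introduction}

Bayesian inference on a discrete distribution is difficult when the sample space $\Y$ has many more points than there are observations. The Dirichlet process is easy to update, but it shares no information between points. Mixture models, such as those of \citet{dunson}, share information but rely on Markov chain Monte Carlo. The predictive approach avoids specifying a prior. It gives the probability mass function $p_n$ of $Y_{n+1}$ given $y_{1:n}$ directly, and requires only that
\begin{equation}\label{eq:cid}
\E\{p_{n+1}(y)\mid y_{1:n}\}=p_n(y),\qquad y\in\Y,\quad n\ge0.
\end{equation}
The sequence $(Y_n)_{n\ge1}$ is then conditionally identically distributed \citep[\cid;][]{berti04}. The predictives converge to a random distribution $P$, whose law given $y_{1:n}$ is the martingale posterior of \citet{fong}.

\citet{ard} observed that a Metropolis--Hastings correction makes a kernel estimator satisfy \eqref{eq:cid}. Their Metropolis-adjusted Dirichlet (\mad) sequence is
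\begin{equation}\label{eq:mad}
p_n(y)=(1-w_n)p_{n-1}(y)+w_nk_n(y\mid y_n),
\end{equation}
where $k_n$ is the Metropolis--Hastings kernel with target $p_{n-1}$ and a fixed proposal $k_*$. The rejected mass stays at $y_n$. They close with two problems, the calibration of credible intervals and the curse of dimensionality, and they ask for structured \cid\ models that have theoretical guarantees and remain computable. Behind these problems is a question about the approach as a whole. How much of what can be learned efficiently can be learned by a rule satisfying \eqref{eq:cid}, and is this more than can be learned efficiently with a prior?

In this paper we show that the Metropolis idea applies to every estimator. The resulting Metropolis-adjusted learning (\mal) sequence predicts with a weighted average of past estimates and a rejection atom at the last observation. It is exactly \cid, and its martingale posterior is explicit up to an error $n^{-2}$ (Theorem~\ref{th:cid}). Our main result, Theorem~\ref{th:oracle}, is an oracle inequality for the predictive and the posterior at each sample size $n\ge100$. It assumes nothing about the estimator. It assumes that the data are iid from a distribution that is bounded by a multiple of a reference and is not nearly degenerate. Theorem~\ref{th:table} then compares methods on two-class latent class models with $m^d$ cells. In average logarithmic risk, a polynomial-time \mal\ sequence is consistent with $m^c$ observations for any $c>1$. A \mad\ sequence needs $c\ge d$ and, if the noisy \textsc{xor} conjecture holds, any prior with a tractable predictive needs $c\ge d/2$.

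Most \cid\ rules in use come from particular updates, based on copulas \citep{hahn,fong}, Newton's algorithm \citep{fortini20} or stationary kernels \citep{berti23}. Several recent papers aim at general forecasters. \citet{nagler} use the forecaster to initialize a copula recursion. \citet{cho} build a martingale for an auxiliary parameter at a fixed query, without restoring \eqref{eq:cid} for the predictive, and \citet{battiston} study a relaxation of \eqref{eq:cid}. On calibration, see \citet{frazier} and \citet{wang}. Our averaging weights are those used for switching among a growing set of experts \citep{herbster,vanerven,mourtada}, whose usual guarantees are cumulative. What we add is the correction that makes the average exactly \cid, and an analysis at a single sample size. The estimator for latent class models adapts the covariance method of \citet{freund}. Deriving lower bounds for improper learning from random constraint satisfaction follows \citet{daniely}; see also \citet{barak}.

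\section{Metropolis-adjusted learning sequences}\label{sec:mal}

Let $\Y$ be countable. A \emph{learner} is any sequence of probability mass functions $\hat p_n$ on $\Y$, with $\hat p_n$ a function of $y_{1:n}$. Capital letters denote the corresponding measures.

Fix a partition $A_1,\dots,A_H$ of $\Y$, and let $h(y)$ be the index of the cell containing $y$. The partition describes a margin for which calibrated inference is wanted; $H=1$ is allowed and is the simplest case. Let $N_{n,h}$ be the number of $y_1,\dots,y_n$ in $A_h$, and put
\[
\pi_n(y)=\frac{1+N_{n,h(y)}}{n+H}.
\]
A \emph{shape} is a nonnegative function on $\Y$ that sums to one over each cell. Fix a positive reference shape $g_0$. The shape of a mass function $p$ is $p(y)/P(A_{h(y)})$, taken to be $g_0$ on null cells. When $H=1$, a shape is just a mass function.

Fix also an integer $D\ge1$, and set
\[
\lambda_n=\log(n+3),\qquad L_n=\lambda_n+\log D,\qquad \gamma_n=e^{-2L_n}.
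\]
Let $w_n$ be the largest power of $1/2$ not exceeding $\exp(-200L_n\lambda_n^3)$. For $n\ge1$, we regularize the shape $\hat g_n$ of $\hat p_n$ as
\begin{equation}\label{eq:clip}
g_n=(1-e^{-L_n})\min\{\hat g_n,\tfrac12e^{L_n}g_0\}+c_ng_0,
\end{equation}
where $c_n$ is constant on each cell and is chosen so that $g_n$ is a shape. Since $e^{-L_n}\le c_n\le1$,
\begin{equation}\label{eq:bounds}
e^{-L_n}g_0\le g_n\le e^{L_n}g_0 .
\end{equation}

\begin{definition}\label{def:mal}
Put $\eta_0=V_0=1$ and $\eta_j=w_j\gamma_j/(1-w_j)$ for $j\ge1$. For $0\le j<n$, define
\begin{equation}\label{eq:weights}
W_{j,n}=\eta_jV_j\prod_{i=j+1}^ng_j(y_i),\qquad V_n=\sum_{j<n}W_{j,n},\qquad \omega_{j,n}=\frac{W_{j,n}}{V_n}.
\end{equation}
Let $\bar g_n=\sum_{j<n}\omega_{j,n}g_j$ and $\bar p_n=\pi_n\bar g_n$. The \emph{\mal\ sequence} has predictives $p_0=g_0/H$ and
\begin{equation}\label{eq:mal}
p_n(y)=(1-a_n)\bar p_n(y)+a_n\one(y=y_n),\qquad n\ge1,
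\end{equation}
where $a_1=0$ and
\begin{equation}\label{eq:atom}
1-a_{n+1}=\frac{(1-a_n)\bar p_n(y_{n+1})}{p_n(y_{n+1})}\{1-w_n+w_n\alpha_n(y_{n+1})\},\qquad
\alpha_n(y)=\frac{\gamma_ng_n(y)}{\bar g_n(y)}.
\end{equation}
\end{definition}

By \eqref{eq:bounds}, $\alpha_n$ takes values in $[0,1]$, and it acts as an acceptance probability. With probability $w_n$ the rule proposes to replace its current belief by the latest estimate. If $y_{n+1}\ne y_n$, then $a_{n+1}=w_n\{1-\alpha_n(y_{n+1})\}$ is the rejected mass. As in \eqref{eq:mad}, this mass is left at the new observation.

\subsection{Bayesian properties of MAL sequences}

We write $\PP$ and $\E$ for the law generated by the predictive rule, and $\Pi_n$ for the martingale posterior.

\begin{theorem}\label{th:cid}
For every learner, the \mal\ sequence is \cid. For every $n\ge1$ and all data $y_{1:n}$, the posterior $\Pi_n$ is within $n^{-2}$ in total variation of the following law. With probability $a_n$, $P$ is the point mass at $y_n$. Otherwise, $P$ has mass function $\theta_{h(y)}g_J(y)$, where
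\[
\theta\sim\mathrm{Dirichlet}(1+N_{n,1},\dots,1+N_{n,H})
\]
and, independently, $J=j$ with probability $\omega_{j,n}$.
\end{theorem}

Posterior draws can therefore be obtained without predictive resampling.

\begin{remark}\label{rem:cost}
For finite $\Y$, the \emph{default choice} is $D=|\Y|$ with $g_0$ uniform on each cell. Then \eqref{eq:clip} reduces to $g_n=(1-e^{-L_n})\hat g_n+e^{-L_n}g_0$. Computing $p_n(y)$ takes at most $n$ calls to the learner, $O(n^2)$ pointwise evaluations of the estimated shapes, and $O(n^2)$ arithmetic operations. No further sum over $\Y$ is needed. If the evaluations are rational, the computation is exact and has polynomial bit complexity. Indeed, the probability of a data sequence is a sum of products of these evaluations and of the $\pi_i$, $w_i$, $1-w_i$ and $\gamma_i$, and these terms have a common denominator of polynomial length.
\end{remark}

\subsection{Frequentist behaviour}

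Now let the data be iid from $p^*$, with law $\PP^*$ and expectation $\E^*$. Let $g^*$ be the shape of $p^*$. We assume that
\begin{equation}\label{eq:cond}
g^*\le Dg_0,\qquad \max_yp^*(y)\le1-1/\lambda_n .
\end{equation}
The first condition always holds under the default choice. For counts in $\{0,1,\dots\}^d$, with $H=1$ and $g_0(y)=\prod_j\{(y_j+1)(y_j+2)\}^{-1}$, it holds whenever $D\ge\sum_yp^*(y)\prod_j(y_j+1)(y_j+2)$. The second condition holds for large $n$ if $p^*$ is fixed and is not a point mass.

\begin{theorem}\label{th:oracle}
Let $n\ge\max(100,H)$ and assume \eqref{eq:cond}. For any learner, define
\[
B_n=e^{3/\lambda_n}\min_{n/2\le t<n}\Big\{\KL(p^*\|\hat p_t)+\frac{300L_n\lambda_n^3}{n-t}\Big\}.
\]
Then, for every $x>0$, each of
\[
\PP^*\{\KL(p^*\|p_n)>B_n+x\}\qquad\text{and}\qquad \E^*\,\Pi_n\{P:\KL(p^*\|p)>B_n+x\}
\]
is at most $7/n+3(H-1)/(nx)$.
\end{theorem}

Take $t=\lceil n/2\rceil$. The predictive and the posterior then inherit the Kullback--Leibler rate of the learner, up to an additive term of order $(H+L_n\lambda_n^3)/n$. On $\{0,1\}^d$, with the default choice and $H=1$, this term is of order $(d+\log n)(\log n)^3/n$. The cost of satisfying \eqref{eq:cid} is thus at most linear in the dimension.

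The bound also preserves leading constants. Write $\epsilon_t=\E^*\KL(p^*\|\hat p_t)$. Suppose that $\epsilon_t/\epsilon_n\to1$ whenever $t/n\to1$, and that $n\epsilon_n/(L_n\lambda_n^3)\to\infty$. Choosing $n-t=\lceil(nL_n\lambda_n^3/\epsilon_n)^{1/2}\rceil$ gives $\E^*B_n\le\{1+o(1)\}\epsilon_n$.

Finally, one good estimate is enough, however poor the later ones are. A learner may therefore cycle through several bandwidths or models, and the posterior adapts to the best of them.

\subsection{Uncertainty quantification}

\begin{corollary}\label{cor:cover}
Under the assumptions of Theorem~\ref{th:oracle}, with $\PP^*$-probability at least $1-2/n$, the martingale posterior of $(P(A_1),\dots,P(A_H))$ is within $2/n$ in total variation of $\mathrm{Dirichlet}(1+N_{n,1},\dots,1+N_{n,H})$.

Let $n\to\infty$, allowing $\Y$, the partition, the learner and $p^*$ to vary subject to \eqref{eq:cond}. Suppose that $H=o(\sqrt n)$ and that $A$ is a union of cells with $P^*(A)$ bounded away from $0$ and $1$. Then the coverage of the equal-tailed credible interval for $P(A)$ tends to its nominal level.
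\end{corollary}

A single \cid\ sequence thus gives calibrated inference for the chosen margin and the guarantee of Theorem~\ref{th:oracle} for the whole distribution. The calibration holds in any dimension, even if the learner is inconsistent.

\section{Multivariate modeling}\label{sec:table}

Let $\Y=\{1,\dots,m\}^d$, with uniform mass function $u$. Let $\mathcal M$ be the two-class latent class model, consisting of all
\begin{equation}\label{eq:lc}
p^*(y)=\nu\prod_{j=1}^d\psi_j(y_j)+(1-\nu)\prod_{j=1}^d\psi'_j(y_j),
\end{equation}
where $\nu\in[0,1]$ and $\psi_j,\psi_j'$ are arbitrary probability vectors. For a predictive rule with joint mass function $\PP(y_{1:N})=\prod_{i\le N}p_{i-1}(y_i)$, define
\[
R_N(p^*)=\frac1N\sum_{n<N}\E^*\KL(p^*\|p_n),\qquad
O_N=\frac1N\max_{y_{1:N},\,\sigma}\log\frac{\PP(y_1,\dots,y_N)}{\PP(y_{\sigma(1)},\dots,y_{\sigma(N)})},
\]
where $\sigma$ ranges over permutations. Put $R_N(\mathcal M)=\sup_{p^*\in\mathcal M}R_N(p^*)$. We consider only strictly positive predictives, since otherwise $R_N(u)=\infty$. The risk $R_N$ is the expected shortfall in prequential log-likelihood per observation. The \emph{order effect} $O_N$ is zero for every exchangeable sequence, and hence for every prior.

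\subsection{Order dependence and computation}

A \cid\ rule whose predictives do not depend on the order of the data is exchangeable \citep{fortini18}. The next result shows what a small order effect entails. A rule that learns $p^*$ must also compete with $p^*$ on data drawn from any $q\le2p^*$.

\begin{proposition}\label{prop:transfer}
Let $q\le2p^*$ be mass functions and let $0<\delta\le1/2$. Let $Z\sim\mathrm{Binomial}(N,\delta)$, and let $I$ take the value $i\in\{0,\dots,N-1\}$ with probability $\Pr(Z>i)/(N\delta)$. For any predictive rule, if the data are iid from $q$ and independent of $I$, then
\[
\E_q\KL(q\|p_I)\le\KL(q\|p^*)+\frac{R_N(p^*)+O_N}{\delta}+2\delta .
\]
\end{proposition}

Competing on such data can be much harder computationally than learning the model. Fix $d$. We call a family of predictive rules, indexed by $m$, \emph{tractable} if for every $\epsilon>0$ there is a randomized algorithm with the following property. Given $m$ and any $y_{1:n}$, it runs in time polynomial in $m$ and $n$, and returns a draw whose law is within $\epsilon$ of $p_n$ in total variation. The running time may be any power of the number of cells. The definition covers every prior for which a Markov chain delivers predictive draws in polynomial time on all data sets.

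We use the noisy parity case of Conjecture~1.5 of \citet{feldman}. A \emph{clause} on $v$ Boolean variables is an ordered $d$-tuple of literals on distinct variables. An assignment $s$ gives each literal a value in $\{-1,1\}$, and $\chi_s$ denotes the product of the $d$ values in a clause.

\begin{assumption}[Noisy \textsc{xor} conjecture]\label{ass:xor}
Let $d\ge3$ and $c<d/2$. No randomized polynomial-time test based on $O(v^c)$ iid clauses distinguishes the uniform distribution from the distributions proportional to $1+\chi_s/2$, with error at most $1/3$ under each of them, for all large $v$.
\end{assumption}

The conjecture is supported by lower bounds for statistical query algorithms \citep{feldman} and by sum-of-squares lower bounds for the related refutation problem \citep[see][]{barak}.

\subsection{The curse of dimensionality}

\begin{theorem}\label{th:table}
Fix $d\ge3$ and $c>0$. Let $N=\lceil m^c\rceil$, and let $m\to\infty$ through even integers.
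\begin{itemize}
\item[$(a)$] There is a \mal\ sequence, with $p_n(y)$ computable exactly in time polynomial in $(m,d,n)$, such that $R_N(\mathcal M)\to0$ whenever $c>1$. For such $c$ and every $x>0$, we also have $\E^*\Pi_N\{\KL(p^*\|p)>x\}\to0$, uniformly over $p^*\in\mathcal M$ with $\max_yp^*(y)\le1-1/\lambda_N$.
\item[$(b)$] If $c<d$, then $\liminf R_N(\mathcal M)\ge1/2$ for every family of \mad\ sequences whose weights, initial distribution and base kernel do not depend on the data. This includes the Dirichlet process.
\item[$(c)$] If $c<d/2$ and Assumption~\ref{ass:xor} holds, every tractable family of predictive rules satisfies
\[
\limsup\{R_N(\mathcal M)+O_N\}\ge4^{-d}/3200 .
\]
In particular, no family of priors with tractable predictives has $R_N(\mathcal M)\to0$.
\end{itemize}
\end{theorem}

Part $(b)$ confirms the degradation anticipated by \citet{ard}, and its proof uses only independence models. Part $(a)$ shows that the fixed kernel is responsible, since the same kind of correction applied to a structured estimator removes $d$ from the exponent. Part $(c)$ allows any prior on the full simplex, whether or not it is related to \eqref{eq:lc}. For $1<c<d/2$ and under Assumption~\ref{ass:xor}, a tractable consistent rule can therefore be \cid\ but cannot be exchangeable. For infinitely many $m$, its prequential log-likelihood must even change by an amount of order $N$ under some reordering of some data set.

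\begin{remark}
Part $(c)$ concerns average logarithmic risk. The hard data in its proof are iid from a distribution between $u/2$ and $3u/2$ that lies outside $\mathcal M$. The result does not exclude an algorithm that approximates a posterior only on data generated from $\mathcal M$.
\end{remark}

\section{Discussion}

On a finite space, the design of a \cid\ rule can be separated from the design of an estimator. Any efficient estimator whose probabilities can be evaluated yields an efficient \cid\ rule, and under \eqref{eq:cond} its martingale posterior contracts at the estimator's rate up to the additive term in Theorem~\ref{th:oracle}. Under Assumption~\ref{ass:xor}, there is no comparable conversion into a prior.

The construction has limitations. Within cells, the posterior is carried essentially by past estimates, so for functionals outside the chosen margin we prove contraction but not coverage. The constants were chosen to keep the proofs short, and we have not studied numerical performance. We also do not know whether a tractable prior attains the exponent $d/2$ in Theorem~\ref{th:table}$(c)$.

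\appendix
\section{Proofs}

\subsection{Preliminary results}

The first lemma is a standard Bernstein-type bound for log-likelihood ratios.

\begin{lemma}\label{lem:bern}
Let $X_1,\dots,X_k$ be iid with mean $\kappa$. Suppose that $\E e^{-X_1}\le1$ and $X_1\le b$, where $b\ge1$. Then, for $0<\xi\le1$ and $\Gamma>0$,
\[
\Pr\Big(\Big|\sum_iX_i-k\kappa\Big|>\xi k\kappa+\Gamma\Big)\le2e^{-\xi\Gamma/(3b)}.
\]
\end{lemma}
\begin{proof}
Let $\phi(x)=e^{-x}-1+x\ge0$, so that $\E\phi(X_1)\le\kappa$. Let $|\beta|\le1/(2b)$. For $x<0$, comparing power series gives $e^{\beta x}-1-\beta x\le\beta^2\phi(x)$. For $0\le x\le b$, we have $\phi(x)\ge x^2/(2+x)\ge x^2/(3b)$, and therefore
\[
e^{\beta x}-1-\beta x\le\tfrac12e^{1/2}\beta^2x^2\le3b\beta^2\phi(x).
\]
Hence $\E e^{\beta(X_1-\kappa)}\le\exp(3b\beta^2\kappa)$. Apply Markov's inequality with $\beta=\pm\xi/(3b)$.
\end{proof}

From now on, write $\kappa_j=\sum_yp^*(y)\log\{g^*(y)/g_j(y)\}\ge0$.

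\begin{lemma}\label{lem:clip}
If $g^*\le Dg_0$, then $\kappa_t\le\KL(p^*\|\hat p_t)+4/t$ for every $t\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:clip} and the inequality $\max(\log z,0)\le z$,
\[
\kappa_t\le\sum_yp^*(y)\log\frac{g^*(y)}{\hat g_t(y)}+\sum_yp^*(y)\frac{2\hat g_t(y)}{e^{L_t}g_0(y)}-\log(1-e^{-L_t}).
\]
The first term is at most $\KL(p^*\|\hat p_t)$, by the chain rule. Since $p^*(y)\le DP^*(A_{h(y)})g_0(y)$, the second is at most $2De^{-L_t}\le2/t$. The third is at most $2/t$.
\end{proof}

\begin{lemma}\label{lem:atom}
Under the assumptions of Theorem~\ref{th:oracle}, write $\lambda=\lambda_n$ and $L=L_n$. Then
\begin{equation}\label{eq:penalty}
100L\lambda^3\le\log(1/w_j)\le\log(1/\eta_j)\le201L\lambda^3,\qquad n/2\le j\le n,
\end{equation}
and $\PP^*(a_n>1/n)\le2/n$.
\end{lemma}
\begin{proof}
Since $n\ge100$, we have $\lambda_j\ge\lambda-\log2\ge0.85\lambda$, and likewise $L_j\ge0.85L$. This gives the first inequality in \eqref{eq:penalty}. The others follow from $w_j\gamma_j\le\eta_j\le w_j$.

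Equation \eqref{eq:atom} and the bound $p_i(y_i)\ge\bar p_i(y_i)$ imply
\begin{equation}\label{eq:atomrec}
a_{i+1}\le w_i+a_i\one(y_{i+1}=y_i)/\bar p_i(y_i).
\end{equation}
Let $R$ be the length of the final run of equal values in $y_{1:n}$, and let $k=\lceil\lambda^2\rceil\le n/2$. Then
\[
\PP^*(R>k)\le(1-1/\lambda)^k\le1/n,\qquad \PP^*\{R\ge2,\ p^*(Y_n)<1/n\}\le1/n .
\]
Suppose neither event occurs. If $R\ge2$, then $g_0(y_n)\ge g^*(y_n)/D\ge1/(Dn)$, and so
\[
1/\bar p_i(y_n)\le(n+H)e^LDn\le e^{4L},\qquad i<n.
\]
Iterating \eqref{eq:atomrec} over the run gives
\[
a_n\le\sum_{l=1}^Rw_{n-l}e^{4L(l-1)}\le n\exp(4L\lambda^2-100L\lambda^3)\le1/n.\qedhere
\]
\end{proof}

For a matrix $M$, let $\|M\|=\max\sigma^\top M\sigma'$, where the maximum is over vectors $\sigma,\sigma'$ with entries $\pm1$. \citet{alon} give a deterministic polynomial-time algorithm that finds such vectors with $\sigma^\top M\sigma'\ge c_0\|M\|$, for an absolute constant $c_0\in(0,1)$. In the next lemma, $C$ denotes absolute constants.

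\begin{lemma}\label{lem:learner}
There is a deterministic learner with rational parameters, computable and pointwise evaluable in time polynomial in $(m,d,n)$, such that for $m,d,n\ge2$,
\[
\sup_{p^*\in\mathcal M}\E^*\KL(p^*\|\hat p_n)\le Cd^2\log(nm^d)\Big\{\frac{m+\log(dn)}n\Big\}^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $\mu_j$ and $p^*_{jl}$ be the one-way and two-way margins of $p^*$, and let $\Delta_j=\psi_j-\psi_j'$. Then
\[
\psi_j=\mu_j+(1-\nu)\Delta_j,\qquad\psi_j'=\mu_j-\nu\Delta_j,\qquad
M_{jl}:=p^*_{jl}-\mu_j\mu_l^\top=\nu(1-\nu)\Delta_j\Delta_l^\top\quad(j\ne l).
\]

\emph{The learner.} Compute the empirical versions $\hat\mu_j$ and $\hat M_{jl}$ from the first half of the sample. For each pair $j\ne l$, run the Alon--Naor algorithm on $\hat M_{jl}$ to obtain $\sigma,\sigma'$. For all multiples $\tilde\nu\in[0,1]$ and $x,x'\in[-n,n]$ of $1/n$, put
\[
\tilde\Delta_i=x\hat M_{il}\sigma'\quad(i\ne l),\qquad\tilde\Delta_l=x'\hat M_{lj}\sigma .
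\]
Project $\hat\mu_i+(1-\tilde\nu)\tilde\Delta_i$ and $\hat\mu_i-\tilde\nu\tilde\Delta_i$ onto the simplex in $\ell_1$, and form the mixture \eqref{eq:lc} with these components and weight $\tilde\nu$. This gives $O(d^2n^5)$ candidates $f$. Replace each by $(1-1/n)f+u/n$, and return one with the largest likelihood on the second half of the sample.

\emph{A good candidate exists.} Apply Hoeffding's inequality to the two-way margins, with a union bound over the at most $d^24^m$ choices of a pair and two sign vectors. With probability at least $1-1/n$, for all $j\ne l$,
\[
\|\hat\mu_j-\mu_j\|_1\le\zeta,\qquad\|\hat M_{jl}-M_{jl}\|\le\zeta,\qquad\text{where }\zeta=C\sqrt{\{m+\log(dn)\}/n}\ge1/n.
\]
Work on this event. The loss never exceeds $\Lambda=\log(nm^d)$, so we may assume $\sqrt\zeta\le c_0/4$. Let $(j,l)$ attain $\tau=\max_{j\ne l}\|M_{jl}\|$.

Suppose first that $\tau\le\sqrt\zeta$. Splitting off one coordinate at a time gives
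\[
\Big\|p^*-\bigotimes_i\mu_i\Big\|_1\le\nu(1-\nu)\sum_k\Big\|\bigotimes_{i<k}\psi_i-\bigotimes_{i<k}\psi_i'\Big\|_1\|\Delta_k\|_1\le\sum_{i<k}\|M_{ik}\|\le d^2\sqrt\zeta .
\]
Hence the candidate with $x=x'=0$ is within $Cd^2\sqrt\zeta$ of $p^*$ in $\ell_1$.

Suppose instead that $\tau>\sqrt\zeta$. Then $\sigma^\top M_{jl}\sigma'\ge c_0\tau-2\zeta\ge c_0\sqrt\zeta/2$. Since $\|\Delta_i\|_1\le2$, both
\[
\beta=\nu(1-\nu)\Delta_l^\top\sigma'\qquad\text{and}\qquad\beta'=\nu(1-\nu)\Delta_j^\top\sigma
\]
have absolute value at least $c_0\sqrt\zeta/4\ge\zeta\ge1/n$. Moreover, $\|\hat M_{il}\sigma'-\beta\Delta_i\|_1\le\zeta$ for $i\ne l$, and $\|\hat M_{lj}\sigma-\beta'\Delta_l\|_1\le\zeta$. Take $(\tilde\nu,x,x')$ within $1/n$ of $(\nu,1/\beta,1/\beta')$. As $\|\hat M_{il}\|\le2$, this gives $\|\tilde\Delta_i-\Delta_i\|_1\le C\sqrt\zeta$ for every $i$. Projection at most doubles the error of each component, so this candidate is within $Cd\sqrt\zeta$ of $p^*$.

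\emph{Selection.} Each smoothed candidate $f$ satisfies $\log f\in[-\Lambda,0]$. Where $p^*>f$, we have $p^*\log(p^*/f)\le(\Lambda+1)(p^*-f)$. Thus $\KL(p^*\|f)\le(\Lambda+1)\|p^*-f\|_1$, and some smoothed candidate has loss at most $Cd^2\Lambda\sqrt\zeta$. By Hoeffding's inequality, with probability at least $1-1/n$ the selection step adds at most $C\Lambda\sqrt{\log(dn)/n}$. The two exceptional events contribute at most $2\Lambda/n$ to the risk.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cid}}

We construct the sequence jointly with random mass functions $F_0,F_1,\dots$. Given $F_n$ and everything generated before it, $Y_{n+1}$ is drawn from $F_n$. Draw $\theta\sim\mathrm{Dirichlet}(1,\dots,1)$. The state at time $n$ is either \emph{active}, with a label $J_n$ and $F_n(y)=\theta_{h(y)}g_{J_n}(y)$, or \emph{frozen}, with $F_n$ a point mass. The initial state is active with $J_0=0$, and a frozen state never changes. After $y_{1:n}$ has been generated, $n\ge1$, an active state moves as follows:
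\begin{itemize}
\item with probability $1-w_n$ it is unchanged;
\item with probability $w_n\gamma_n$ its label becomes $n$;
\item with probability $w_n(1-\gamma_n)$ it freezes at a point drawn from $(\bar p_n-\gamma_n\pi_ng_n)/(1-\gamma_n)$.
\end{itemize}
The last expression is a mass function because $\alpha_n\le1$.

We claim that, given $y_{1:n}$, the state at time $n-1$ has the law described in the theorem. That is, it is frozen at $y_n$ with probability $a_n$, and otherwise $(\theta,J_{n-1})$ has the stated product law. For $n=1$ this is Dirichlet conjugacy.

Assume the claim for $n$. Conditionally on $y_{1:n}$ and on being active at time $n-1$, the mean of $F_{n-1}$ is $\bar p_n$, and the mean of $F_n$ is
\[
(1-w_n)\bar p_n+w_n\gamma_n\pi_ng_n+w_n(\bar p_n-\gamma_n\pi_ng_n)=\bar p_n .
\]
Hence
\begin{equation}\label{eq:mean}
\E(F_n\mid y_{1:n})=\E(F_{n-1}\mid y_{1:n})=p_n,
\end{equation}
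so the predictive of $Y_{n+1}$ is \eqref{eq:mal}.

Let $\mathcal D_n$ be the Dirichlet law in the theorem. Given $y_{1:n}$, the joint probability of $Y_{n+1}=y$ and of an active state $(\mathrm d\theta,j)$ at time $n$ is
\[
(1-a_n)\,\theta_{h(y)}\mathcal D_n(\mathrm d\theta)\,g_j(y)\times
\begin{cases}(1-w_n)\omega_{j,n},&j<n,\\ w_n\gamma_n,&j=n.\end{cases}
\]
This is proportional to $\mathcal D_{n+1}(\mathrm d\theta)W_{j,n+1}$. Its total mass is $(1-a_n)\bar p_n(y)\{1-w_n+w_n\alpha_n(y)\}$, and dividing by $p_n(y)$ gives \eqref{eq:atom}. A frozen state that generates $y$ must be the point mass at $y$. This proves the claim for $n+1$.

By \eqref{eq:mean} and the tower property,
\[
\E(p_{n+1}\mid y_{1:n})=\E\{\E(F_n\mid Y_{1:n+1})\mid y_{1:n}\}=\E(F_n\mid y_{1:n})=p_n .
\]
The same holds for $n=0$, since $\E F_0=p_0$. Thus the sequence is \cid.

We have $w_t\le(t+3)^{-3}$, so $\sum_{t\ge n}w_t\le\{2(n+2)^2\}^{-1}$. Almost surely, therefore, $F_n$ equals some $F_\infty$ for all large $n$. By the strong law for bounded martingale differences, the empirical frequencies converge to $F_\infty$, so $F_\infty$ is a function of $(Y_n)_{n\ge1}$. Moreover,
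\[
\PP(F_\infty\ne F_{n-1}\mid y_{1:n})\le\sum_{t\ge n}w_t\le n^{-2}.
\]
Together with \eqref{eq:mean} and L\'evy's theorem, this gives $p_n\to F_\infty$ almost surely. So $P$ has mass function $F_\infty$, and the last display is the required total variation bound.\qed

\subsection{Proof of Theorem~\ref{th:oracle}}

The difficulty is that an estimate proposed shortly before time $n$ has hardly been tested against data. We trace any estimate with appreciable weight back through the estimates it displaced, and show that none of them was noticeably better.

\emph{Step 1: a uniform bound on the likelihoods.} Write $\lambda=\lambda_n$, $L=L_n$, $\xi=\lambda^{-2}$ and $\Gamma=24L\lambda^3$. For $0\le j\le r<s\le n$, put
\[
S_j(r,s)=\sum_{i=r+1}^s\log\frac{g^*(Y_i)}{g_j(Y_i)}.
\]
Given $Y_{1:j}$, the summands are iid with mean $\kappa_j$. They are at most $2L$, by \eqref{eq:bounds} and \eqref{eq:cond}. The exponential of minus a summand has mean at most $\sum_yP^*(A_{h(y)})g_j(y)=1$. Apply Lemma~\ref{lem:bern} with $b=2L$ and take a union bound over at most $n^3$ triples. With probability at least $1-2/n$,
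\begin{equation}\label{eq:event}
|S_j(r,s)-(s-r)\kappa_j|\le\xi(s-r)\kappa_j+\Gamma\qquad\text{for all }0\le j\le r<s\le n.
\end{equation}
In Steps 2 and 3 we work on this event.

Divide $W_{j,s}$ and $V_s$ by $\prod_{i\le s}g^*(y_i)$, and keep the same notation. The weights $\omega_{j,s}$ are unchanged, and
\[
W_{j,s}=\eta_jV_je^{-S_j(j,s)},\qquad W_{j,s}=W_{j,r}e^{-S_j(r,s)}\quad(j<r<s).
\]
Note that $2\log n\le\Gamma$, and that $\eta_j\le e^{-4\Gamma}$ for $n/2\le j\le n$ by \eqref{eq:penalty}.

\emph{Step 2: predecessors are not much better.} Fix $t$ with $n/2\le t<n$. Call a label $j$ \emph{heavy} if $\omega_{j,n}\ge n^{-2}$, and let $j_0$ be heavy. Put $j_{-1}=n$. As long as $j_l>t$, let $j_{l+1}<j_l$ maximize $j\mapsto W_{j,j_l}$, so that $V_{j_l}\le nW_{j_{l+1},j_l}$. Let $K\ge0$ be the first index with $j_K\le t$. Define
\[
\tau_l=j_{l-1}-j_l,\qquad T_k=\sum_{l<k}\tau_l=n-j_{k-1},\qquad G_k=\sum_{l<k}\tau_l\kappa_{j_l},
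\]
where the sums start at $l=0$. For $l<K$, \eqref{eq:event} gives
\[
W_{j_l,j_{l-1}}\le n\eta_{j_l}W_{j_{l+1},j_l}e^{-(1-\xi)\tau_l\kappa_{j_l}+\Gamma}\le W_{j_{l+1},j_l}e^{-(1-\xi)\tau_l\kappa_{j_l}-2\Gamma}.
\]
Consequently,
\begin{equation}\label{eq:chain}
W_{j_0,n}\le W_{j_k,j_{k-1}}e^{-(1-\xi)G_k-2k\Gamma},\qquad0\le k\le K.
\end{equation}
On the other hand, $j_0$ is heavy, so for $1\le k\le K$,
\[
n^2W_{j_0,n}\ge W_{j_k,n}\ge W_{j_k,j_{k-1}}e^{-(1+\xi)T_k\kappa_{j_k}-\Gamma}.
\]
Comparing the last two displays gives $(1-\xi)G_k\le(1+\xi)T_k\kappa_{j_k}$. With $\rho=1-2\xi\in(0,1)$, it follows that
\begin{equation}\label{eq:avg}
\kappa_{j_k}\ge\rho\,G_k/T_k,\qquad1\le k\le K.
\end{equation}
Bernoulli's inequality now yields
\[
G_{k+1}=G_k+\tau_k\kappa_{j_k}\ge G_k(1+\rho\tau_k/T_k)\ge G_k(T_{k+1}/T_k)^\rho .
\]
Since $G_1=T_1\kappa_{j_0}$, induction gives $G_k/T_k\ge\kappa_{j_0}(T_k/T_1)^{-2\xi}\ge\kappa_{j_0}n^{-2\xi}$. By \eqref{eq:avg},
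\begin{equation}\label{eq:anc}
\kappa_{j_k}\ge\underline\kappa:=\rho\,n^{-2\xi}\kappa_{j_0},\qquad0\le k\le K.
\end{equation}

\emph{Step 3: comparison with the estimate at time $t$.} If $j_K=t$, then $\underline\kappa\le\kappa_t$. Otherwise $j_K<t<j_{K-1}$ and $W_{j_K,t}\le V_t$. In that case \eqref{eq:event}, \eqref{eq:chain} and \eqref{eq:anc} give
\[
W_{j_0,n}\le V_te^{-(1-\xi)(n-t)\underline\kappa+\Gamma},
\]
while
\[
n^2W_{j_0,n}\ge W_{t,n}\ge\eta_tV_te^{-(1+\xi)(n-t)\kappa_t-\Gamma}.
\]
By \eqref{eq:penalty}, $2\Gamma+2\log n+\log(1/\eta_t)\le250L\lambda^3$. In both cases, therefore,
\[
(1-\xi)\underline\kappa\le(1+\xi)\kappa_t+\frac{250L\lambda^3}{n-t}.
\]
Since $\lambda\ge\log103$,
\[
\frac{(1+\xi)n^{2\xi}}{(1-\xi)\rho}\le\rho^{-2}e^{2/\lambda}\le e^{3/\lambda}.
\]
Now use Lemma~\ref{lem:clip}, noting that $4/t\le4/(n-t)$, and minimize over $t$. Every heavy label $j$ satisfies
\begin{equation}\label{eq:heavy}
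\kappa_j\le B_n-49L\lambda^3/n .
\end{equation}
The remaining labels have total weight at most $1/n$, and each has $\kappa_j\le2L$.

\emph{Step 4: the Dirichlet factor.} Let $\theta^*_h=P^*(A_h)$. The Kullback--Leibler loss of the mass function $\theta_{h(y)}g_j(y)$ is $\KL(\theta^*\|\theta)+\kappa_j$. The digamma function at $z>0$ lies between $\log z-1/z$ and $\log z$. Hence
\[
\int\log(1/\theta_h)\,\mathcal D_n(\mathrm d\theta)\le\log\frac{n+H}{N_{n,h}+1}+\frac1{N_{n,h}+1}.
\]
Also $\E^*(N_{n,h}+1)^{-1}\le\{(n+1)\theta_h^*\}^{-1}$. For $H\ge2$, Jensen's inequality then gives
\begin{equation}\label{eq:dir}
\E^*\int\KL(\theta^*\|\theta)\,\mathcal D_n(\mathrm d\theta)\le\log\frac{n+H}{n+1}+\frac H{n+1}\le\frac{3(H-1)}n .
\end{equation}
For $H=1$ the left side is zero, so the final bound holds in that case too.

\emph{Step 5: conclusion.} By Step 1 and Lemma~\ref{lem:atom}, both \eqref{eq:event} and $a_n\le1/n$ hold outside an event of probability $4/n$. When they hold, Theorem~\ref{th:cid} and \eqref{eq:heavy} give
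\[
\Pi_n\{\KL(p^*\|p)>B_n+x\}\le3/n+\mathcal D_n\{\KL(\theta^*\|\theta)>x\}.
\]
On the same event, $p_n\ge(1-a_n)\bar p_n$ and convexity give
\[
\KL(p^*\|p_n)\le\frac2n+\sum_j\omega_{j,n}\kappa_j+\int\KL(\theta^*\|\theta)\,\mathcal D_n(\mathrm d\theta)\le B_n+\int\KL(\theta^*\|\theta)\,\mathcal D_n(\mathrm d\theta).
\]
Both assertions follow from \eqref{eq:dir} and Markov's inequality.\qed

\subsection{Proof of Corollary~\ref{cor:cover}}

In an active state, $P(A_h)=\theta_h$. By Theorem~\ref{th:cid}, the total variation distance is at most $a_n+n^{-2}$, and Lemma~\ref{lem:atom} gives the first assertion.

Suppose $A$ consists of $k$ cells and contains $N_A$ observations. Under $\mathcal D_n$ its probability has law $\mathrm{Beta}(k+N_A,\,H-k+n-N_A)$. This law has mean $N_A/n+O(H/n)=N_A/n+o(n^{-1/2})$. With probability tending to one, both parameters are of order $n$. The law is then asymptotically normal, with variance equivalent in probability to $P^*(A)\{1-P^*(A)\}/n$. A vanishing total variation error does not affect the limits of the standardized quantiles. The central limit theorem for $N_A$ completes the proof.\qed

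\subsection{Proof of Proposition~\ref{prop:transfer}}

Write $p^*=\delta q+(1-\delta)r$, where $r$ is a mass function. Since $q\le2p^*$, we have $\chi^2(q\|p^*)\le1$, and so
\[
\KL(r\|p^*)\le\chi^2(r\|p^*)\le\delta^2/(1-\delta)^2 .
\]
Generate $Y_{1:N}$ from $p^*$ by marking each index with probability $\delta$, drawing the marked observations from $q$ and the others from $r$. Let $Y'_{1:N}$ list the $Z$ marked observations first, keeping the order within each group. Put
\[
\ell(y_{1:N})=\sum_{i\le N}\log\{p^*(y_i)/p_{i-1}(y_i)\}.
\]
Then $\ell(Y_{1:N})$ has mean $NR_N(p^*)$, and $\ell(Y'_{1:N})\le\ell(Y_{1:N})+NO_N$.

Given $Z$, the entries of $Y'_{1:N}$ are independent, the first $Z$ from $q$ and the others from $r$. For $i<Z$, term $i+1$ of $\ell(Y'_{1:N})$ has conditional mean $\E_q\KL(q\|p_i)-\KL(q\|p^*)$. For $i\ge Z$, its conditional mean is at least $-\KL(r\|p^*)$. Therefore
\[
\sum_{i<N}\Pr(Z>i)\{\E_q\KL(q\|p_i)-\KL(q\|p^*)\}\le N\{R_N(p^*)+O_N\}+\frac{N\delta^2}{1-\delta}.
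\]
Divide by $N\delta$.\qed

\subsection{Proof of Theorem~\ref{th:table}}

\emph{Part $(a)$.} Use the learner of Lemma~\ref{lem:learner}, with $\hat p_1=u$, $H=1$ and the default choice. The running time follows from Remark~\ref{rem:cost}. Let $t=\lceil m^{(1+c)/2}\rceil$, which is less than $N$ for large $m$. In the construction used for Theorem~\ref{th:cid}, consider the event that the only move before time $N$ is to label $t$. It shows that
\[
\PP(y_{1:N})\ge\tfrac12w_t\gamma_t\prod_{i\le t}u(y_i)\prod_{t<i\le N}g_t(y_i).
\]
Hence
\[
R_N(p^*)\le\frac{td\log m}N+\E^*\kappa_t+\frac1N\log\frac2{w_t\gamma_t}.
\]
By Lemmas~\ref{lem:clip} and~\ref{lem:learner}, this tends to zero uniformly on $\mathcal M$. The posterior statement follows from Theorem~\ref{th:oracle}, because Lemma~\ref{lem:learner} at sample size $\lceil N/2\rceil$ gives $\E^*B_N\to0$ uniformly on $\mathcal M$.

\medskip
For the other two parts, identify the $m$ levels with the pairs $(i,b)\in\{1,\dots,m/2\}\times\{-1,1\}$. For an array of signs $s=(s_{ji})$ and $y=((i_1,b_1),\dots,(i_d,b_d))$, put
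\[
\chi_s(y)=\prod_{j=1}^db_js_{ji_j},\qquad C_s=\{y:b_j=s_{ji_j}\text{ for all }j\}.
\]
The set $C_s$ is a product set with $(m/2)^d$ elements.

\medskip
\emph{Part $(b)$.} Draw $s$ uniformly, and let $p^*\in\mathcal M$ be uniform on $C_s$. The set $E=C_s\setminus\{y_1,\dots,y_n\}$ has $P^*(E)\ge1-n(2/m)^d$. By \eqref{eq:mad}, $p_n$ is a convex combination of $p_0$ and the kernels $k_i(\cdot\mid y_i)$, with nonrandom coefficients $\beta_0,\dots,\beta_n$. Since $k_i(y\mid y_i)\le k_*(y\mid y_i)$ for $y\ne y_i$,
\[
P_n(E)\le\beta_0P_0(C_s)+\sum_{i=1}^n\beta_iK_*(C_s\setminus\{y_i\}\mid y_i).
\]
The mean of $P_0(C_s)$ is $2^{-d}$. Given $Y_i$ alone, $s$ is uniform subject to $Y_i\in C_s$, so any fixed $y\ne Y_i$ belongs to $C_s$ with conditional probability at most $1/2$. Thus $P_n(E)$ has mean at most $1/2$.

By the inequalities of Pinsker and Jensen, the risk at each $n<N$, averaged over $s$, is at least $2\{1/2-N(2/m)^d\}_+^2$. This tends to $1/2$ when $c<d$.

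\medskip
\emph{Part $(c)$.} Put $\varepsilon=2^{-d}/10$. Suppose that a tractable family satisfies $R_N(\mathcal M)+O_N\le\varepsilon^2/32=4^{-d}/3200$ for all large even $m$. We construct a test that contradicts Assumption~\ref{ass:xor}.

Given $v$, set $m=2\lfloor v/d\rfloor$ and choose $d$ disjoint groups of $m/2$ Boolean variables. Keep a clause if, for every $j$, its $j$th literal comes from group $j$. Under either hypothesis, this happens with probability at least $(2d)^{-d}$. The kept clauses are iid points of $\Y$, distributed either as $u$ or as $q=u(1+\chi_s/2)$ for some $s$.

In the second case, let
\[
p^*=\frac{u\,(1+\one_{C_s}/2)}{1+2^{-d-1}} .
\]
This is a mixture of the uniform distributions on $\Y$ and on $C_s$, so $p^*\in\mathcal M$. Also $q\le2p^*$ and $Q(C_s)=\frac32\,2^{-d}$. Therefore
\[
\KL(q\|u)-\KL(q\|p^*)=\tfrac32\,2^{-d}\log\tfrac32-\log(1+2^{-d-1})\ge2^{-d}\big(\tfrac32\log\tfrac32-\tfrac12\big)\ge\varepsilon .
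\]
Proposition~\ref{prop:transfer} with $\delta=\varepsilon/8$ now gives
\begin{equation}\label{eq:gain}
\E_q\sum_yq(y)\log\frac{p_I(y)}{u(y)}\ge\varepsilon-\frac\varepsilon4-\frac\varepsilon4=\frac\varepsilon2 .
\end{equation}
The law of $I$ does not depend on $s$, and it can be sampled in polynomial time with negligible error.

Draw $I$ and give $I$ kept clauses to the predictive sampler, with total variation tolerance $\varepsilon/48$. Run the sampler independently $\lceil m^d(24/\varepsilon)^2\rceil$ times on these data, and let $\tilde p$ be the empirical mass function of its outputs. By Cauchy--Schwarz, the expected $\ell_1$ sampling error is at most $\varepsilon/24$. Thus $\|\tilde p-p_I\|_1$ has conditional mean at most $\varepsilon/12$. Take one further kept clause $Y$ and compute
\[
T=\varphi\{\tilde p(Y)/u(Y)\},\qquad\varphi(z)=\log\frac{1+z}2 .
\]
On $[0,\infty)$ the function $\varphi$ is concave and $1$-Lipschitz, and it satisfies $\varphi(z)\ge\frac12\log z$ and $\varphi(z)^2\le1+z$.

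Under $u$, Jensen's inequality shows that $T$ has mean at most $\varphi(1)=0$. Under $q\le\frac32u$, \eqref{eq:gain} shows that its mean is at least
\[
\frac\varepsilon4-\frac32\cdot\frac\varepsilon{12}=\frac\varepsilon8 .
\]
In both cases its second moment is at most $3$.

Average $\lceil7680/\varepsilon^2\rceil$ independent copies of $T$, and reject uniformity if the average exceeds $\varepsilon/16$. By Chebyshev's inequality, both error probabilities are at most $1/10$. For fixed $d$, the test runs in polynomial time and uses $O(N)$ kept clauses. These are obtained from $O(v^c)$ original clauses with probability at least $0.99$. This contradicts Assumption~\ref{ass:xor}.\qed

\end{document}
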